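\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\St}{\mathbb S}
\newcommand{\U}{\mathbb U}
\newcommand{\B}{\mathbb B}
\newcommand{\V}{\mathbb V}
\newcommand{\EXP}{\mathbb E}
\newcommand{\PR}{\mathbb P}
\newcommand{\IND}{\mathbf 1}
\newcommand{\BLANK}{\mathfrak E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}

\begin{document}

\title{A Bernstein criterion for Kalman-like remote estimation of vector
sources over Markovian packet-drop channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor reports an autoregressive source over a packet-drop channel with
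Markovian state and pays for the power it uses. For real scalar sources with
symmetric unimodal noise, Chakravorty and Mahajan showed that a Kalman-like
estimator is part of a jointly optimal strategy. We extend this conclusion to
every dimension and every system matrix, under a condition on the channel: the
least expected one-slot cost must be a Bernstein function of the cost of a
lost packet. The source may have mixtures of symmetric log-concave laws as
noise and initial state, with a sum of even quasi-convex distortions.
Alternatively, these laws may have non-negative characteristic functions, with
a negative definite distortion such as squared error. The second class
includes multimodal, lattice and finite-state sources. We also prove a
converse. If a link violates the condition, then the Kalman-like estimator is
strictly suboptimal on it for some Gaussian vector source with a bounded
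separable distortion. For example, if the drop probability is $e^{-u}$ and the
cost is $u^r$, with $r\ge1$ and no peak power limit, the Kalman-like estimator
is optimal for all the above sources if and only if $r\ge2$.
\end{abstract}

\section{Introduction}

\subsection{Motivation and literature overview}

In a networked control system, a sensor can save energy by spending power only
on those measurements that the receiver cannot predict. The absence of a
packet then carries information, and the best use of that information depends
on the sensor's rule. So the two ends must be designed together. The design is
tractable when the receiver can be taken to be \emph{Kalman-like}, meaning
that it propagates the last received value through the source dynamics. The
sensor then faces an ordinary Markov decision problem.

For a scalar source and a noiseless channel, optimality of this receiver was
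established by Lipsa and Martins~\cite{LM}; see also~\cite{NBTV,MH}.
Chakravorty and Mahajan~\cite[Theorem~2]{CM} established it for scalar
autoregressive sources with symmetric unimodal noise and even quasi-convex
distortion, over a Markovian packet-drop channel with power control. They also
showed that the power need depend only on the current error and the previous
channel state. That theorem is our starting point. A scalar model with less
channel feedback is studied in~\cite{DSB}.

The proofs in~\cite{LM,NBTV,CM} compare beliefs through their symmetric
rearrangements. In higher dimensions this method asks that the dynamics map
balls to balls, and the vector results of~\cite{NBTV,Ren} accordingly assume
isotropic noise and a system matrix that is orthogonal up to scale. For
general matrices, power control has been designed under a restricted
information structure~\cite{GRP} or within a family of rules that keeps the
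belief Gaussian~\cite{Wu}. Soleymani et al.~\cite{SBHJ} state a global
optimality result for vector Gauss--Markov processes with quadratic cost and
on/off transmission, which we discuss in Section~\ref{sec:disc}.

We leave the dynamics unrestricted and ask which \emph{channels} make the
Kalman-like receiver optimal. The answer is expressed through Bernstein
functions.

\subsection{Contributions}
\begin{enumerate}
\item On Bernstein channels (Definition~\ref{def:B}), all three conclusions
of~\cite[Theorem~2]{CM} hold in every dimension and for every system matrix.
Neither the noise nor the distortion has to be isotropic
(Theorem~\ref{thm:main}, sources of type~U).
\item On the same channels, for squared error and other negative definite
distortions, unimodality can be replaced by non-negativity of the
characteristic function (Theorem~\ref{thm:main}, sources of type~P). This
goes beyond~\cite{CM} even for scalar sources.
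\item For sources of type~U on these channels, the optimal power is even and
grows along rays, without stochastic monotonicity of the channel
(Theorem~\ref{thm:mono}). The results extend to discounted cost and, under
irreducibility and stability assumptions, to average cost
(Theorem~\ref{thm:inf}).
\item For a given link, the Bernstein condition is necessary as well as
sufficient for optimality over the whole class of sources
(Theorem~\ref{thm:iff}). We decide the condition for several explicit links
(Proposition~\ref{prop:ex}).
\end{enumerate}

\subsection{Notation}
We write $X_{0:t}$ for $(X_0,\dots,X_t)$, $\IND\{\cdot\}$ for an indicator,
and $\Delta_h\varphi(z)=\varphi(z+h)-\varphi(z)$. We set $0\cdot\infty=0$. A
function $F$ on $\R^n$ is \emph{non-decreasing along rays} if
$F(\theta e)\le F(e)$ for all $e$ and $\theta\in[0,1]$. A smooth function $F$
on $(0,\infty)$ is \emph{completely monotone} if $(-1)^jF^{(j)}\ge0$ for all
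$j\ge0$.

\subsection{The communication system}

\subsubsection{Source model}
The state space $\X$ is $\R^n$, $\Z^n$ or $(\Z/m\Z)^n$, and
\[
  X_{t+1}=AX_t+W_t,\qquad t\ge0 .
\]
Here $A$ is any $n\times n$ matrix, with integer entries when $\X$ is
discrete. The variables $X_0,W_0,W_1,\dots$ are independent, and each $W_t$ is
a copy of a variable $W$. An estimate $\hat X_t\in\X$ incurs the distortion
$d(X_t-\hat X_t)$, where $d\colon\X\to[0,\infty)$ and $d(0)=0$. We treat two
types of source.
\begin{itemize}
\item \textbf{Type U (unimodal).} Here $\X=\R^n$. The laws of $X_0$ and $W$
are mixtures of symmetric log-concave laws. By a symmetric log-concave law we
mean one with an even log-concave density on some linear subspace, possibly
$\{0\}$. The distortion is a finite sum of Borel, even, quasi-convex functions
that vanish at $0$.
\item \textbf{Type P (positive definite).} The characteristic functions of
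$X_0$ and $W$ are real and non-negative. The distortion is continuous and
negative definite, that is, $e^{-\theta d}$ is positive definite for every
$\theta>0$.
\end{itemize}
Both types allow $X_0=0$. Type~U contains all centered Gaussian laws, all
symmetric unimodal laws on $\R$, and products of the latter~\cite{DJ}. Type~P
contains all symmetric infinitely divisible laws and all differences of two
i.i.d.\ vectors. Its distortions include $e^\top\Gamma e$ with
$\Gamma\succeq0$ and $\sum_i|e_i|$ on $\R^n$ or $\Z^n$, and Hamming distortion
on the discrete spaces~\cite{BCR}.

\subsubsection{Channel model}
The channel state $S_t$ is a Markov chain on a finite set $\St$, with
transition matrix $Q$ and known initial state $S_{-1}=s^\circ$. After the
power $U_t\in\U$ is chosen, $S_t$ is drawn from the row $S_{t-1}$ of $Q$. The
output is then $Y_t=\BLANK$ (a drop) with probability $p(S_t,U_t)$, and
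$Y_t=X_t$ otherwise. These draws are otherwise independent of the past, and
$W_t$ is independent of $(X_{0:t},S_{0:t},Y_{0:t})$.

The set $\U$ is a compact subset of $[0,\infty]$, and each $p(s,\cdot)$ is
continuous and non-increasing. Power $u$ costs $\lambda(u)$, where
$\lambda\colon\U\to[0,\infty]$ is lower semicontinuous and finite somewhere.
Taking $\U=[0,\infty]$ and $\lambda(\infty)=\infty$ describes a transmitter
with no peak limit.

\subsection{The decision makers and the information structure}
As in~\cite{CM}, the receiver sees $(S_t,Y_t)$ and the transmitter learns this
pair one slot later. Thus
\[
  U_t=f_t(I_t),\quad I_t=(X_{0:t},U_{0:t-1},S_{0:t-1},Y_{0:t-1}),\qquad
  \hat X_t=g_t(S_{0:t},Y_{0:t}),
\]
for arbitrary Borel maps $f_t$ and $g_t$. Set $Z_{-1}=0$ and
\[
  Z_t=\begin{cases}AZ_{t-1},&Y_t=\BLANK,\\ Y_t,&Y_t\ne\BLANK,\end{cases}
  \qquad E_t=X_t-AZ_{t-1}.
\]
The \emph{Kalman-like estimator} is $\hat X_t=Z_t$. The transmitter knows the
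error $E_t$. We have $E_0=X_0$, and $E_{t+1}$ equals $AE_t+W_t$ after a drop
and $W_t$ after a reception.

\subsection{The performance measures and problem formulation}
Let $c_t=\lambda(U_t)+d(X_t-\hat X_t)$. Both problems are posed over all pairs
of transmission and estimation strategies.

\begin{problem}[Finite horizon]\label{pr:fin}
Given $T\ge1$ and $\beta\in(0,1]$, minimize $\EXP\sum_{t=0}^{T-1}\beta^tc_t$.
\end{problem}

\begin{problem}[Infinite horizon]\label{pr:inf}
For $\beta\in(0,1)$, minimize $\EXP\sum_{t\ge0}\beta^tc_t$. For $\beta=1$,
minimize $\limsup_{T}\frac1T\EXP\sum_{t=0}^{T-1}c_t$.
\end{problem}

\section{Main results for Bernstein channels}

\subsection{Structure of optimal strategies for the finite horizon model}
Suppose that the previous channel state is $s$ and that a drop in state $s'$
costs $z_{s'}\ge0$. The least expected cost of the slot is
\begin{equation}\label{eq:Phi}
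  \Phi_s(z)=\min_{u\in\U}\Big\{\lambda(u)+\sum_{s'}Q_{ss'}\,p(s',u)\,z_{s'}\Big\}.
\end{equation}
This function is always concave and non-decreasing. We ask for more.

\begin{definition}\label{def:B}
A function $\Phi$ on $[0,\infty)^l$ is a \emph{Bernstein function} if
\begin{equation}\label{eq:LK}
  \Phi(z)=a_0+a\cdot z+\int(1-e^{-\theta\cdot z})\,\nu(d\theta),
\end{equation}
where $a_0\ge0$, $a\in[0,\infty)^l$, and $\nu$ is a measure on
$[0,\infty)^l\setminus\{0\}$ with $\int\min(1,|\theta|)\,d\nu<\infty$. The
channel, together with its cost $\lambda$, is a \emph{Bernstein channel} if
every $\Phi_s$ is a Bernstein function.
\end{definition}

For $l=1$, a continuous $\Phi\ge0$ is a Bernstein function exactly when
$\Phi'$ is completely monotone~\cite[Theorem~3.2]{SSV}. On a memoryless
channel, $\Phi'(z)$ is the drop probability chosen when a drop costs $z$.
Examples are given in Section~\ref{sec:ex}.

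For a Borel function $K\colon\X\times\St\to[0,\infty]$, define
\[
  H(K;e,s,u)=\lambda(u)+\sum_{s'}Q_{ss'}
  \big[p(s',u)K(e,s')+(1-p(s',u))K(0,s')\big].
\]
Let $u[K](e,s)$ be its smallest minimizer over $u\in\U$. This exists and is
Borel by Lemma~\ref{lem:min}.

\begin{theorem}\label{thm:main}
Consider Problem~\ref{pr:fin} with a source of type~U or~P and a Bernstein
channel. For every $n$ and $A$, the following hold.
\begin{enumerate}
\item \emph{Estimation strategy:} The Kalman-like estimator is part of an
optimal pair.
\item \emph{Transmission strategy:} In this pair, $U_t$ can be taken to be a
function of $(E_t,S_{t-1})$.
\item \emph{Dynamic program:} Let $J_T=0$ and, for $t=T-1,\dots,0$,
\begin{equation}\label{eq:DP}
  K_t(e,s)=d(e)+\beta\,\EXP J_{t+1}(Ae+W,s),\qquad
  J_t(e,s)=\min_{u\in\U}H(K_t;e,s,u).
\end{equation}
Then $U_t=u[K_t](E_t,S_{t-1})$ and $\hat X_t=Z_t$ form an optimal pair, whose
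cost is $\EXP J_0(X_0,s^\circ)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Following Molin and
Hirche~\cite{MH}, we describe an arbitrary receiver by the offsets it adds to
$Z_t$ during a run of drops. We then regard the transmitter's value as a
function of the error and of all future offsets together. The key step shows
that this function stays in a cone whose members are minimized at the origin.
The Bernstein property is what makes the minimization over power preserve the
cone.

\subsection{Monotonicity of the optimal solution}

\begin{theorem}\label{thm:mono}
In Theorem~\ref{thm:main}, let the source be of type~U. For all $t<T$ and
$s\in\St$:
\begin{enumerate}
\item $J_t(\cdot,s)$ and $K_t(\cdot,s)$ are even and non-decreasing along rays.
\item $u[K_t](\cdot,s)$ is even. If $\min_uH(K_t;e,s,u)<\infty$, then
$u[K_t](\theta e,s)\le u[K_t](e,s)$ for all $\theta\in[0,1]$.
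\end{enumerate}
\end{theorem}
This is also proved in Appendix~\ref{app:main}.

\subsection{Generalization to the infinite horizon model}
The next assumption is used only for average cost.

\begin{assumption}\label{as:stab}
The matrix $Q$ is irreducible, and some $\bar u\in\U$ has the following
property. Use the constant power $\bar u$ and the Kalman-like estimator, let
$\tau$ be the first reception time, and put
$C(e,s)=\EXP[\sum_{t=0}^{\tau}c_t\mid E_0=e,S_{-1}=s]$. Then $\EXP C(W,s)$ and
$\EXP C(X_0,s)$ are finite for every $s$.
\end{assumption}

\begin{theorem}\label{thm:inf}
Consider Problem~\ref{pr:inf} with a source of type~U or~P and a Bernstein
channel.
\begin{enumerate}
\item \emph{Discounted cost:} Let $\beta<1$. As $T\to\infty$, the function
$J_0$ in~\eqref{eq:DP} increases to a limit $J^\beta$. With
$K^\beta(e,s)=d(e)+\beta\EXP J^\beta(Ae+W,s)$, we have
$J^\beta(e,s)=\min_uH(K^\beta;e,s,u)$. The pair
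$U_t=u[K^\beta](E_t,S_{t-1})$, $\hat X_t=Z_t$ is optimal.
\item \emph{Average cost:} Under Assumption~\ref{as:stab}, there is a function
$K^1$, given by~\eqref{eq:K1}, such that the pair $U_t=u[K^1](E_t,S_{t-1})$,
$\hat X_t=Z_t$ is optimal.
\item For type~U, Part~2 of Theorem~\ref{thm:mono} holds with $K^\beta$ or
$K^1$ in place of $K_t$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:inf}.

\section{Necessity of the condition and examples}\label{sec:ex}

\subsection{An exact characterization}
A \emph{link} $(\U,q,\lambda)$ is a one-state channel with drop probability
$q(u)$. Its function~\eqref{eq:Phi} is
\[
  \varphi(z)=\min_{u\in\U}\{\lambda(u)+q(u)z\}.
\]
A \emph{fading version} of the link is a channel with arbitrary $\St$ and $Q$
and with
\[
  p(s,u)=1-\gamma(s)\big(1-q(u)\big),\qquad \gamma\colon\St\to[0,1].
\]
Thus the link is available with probability $\gamma(s)$ in state $s$. A
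Gilbert--Elliott channel that switches the link on and off is an example.

In the next theorem, a \emph{Gaussian source} is one on $\R^n$, for any $n$
and $A$, in which $X_0$ and $W$ are centered Gaussian with nonsingular
covariances. We write $\Psi$ for the set of bounded, continuous, even,
quasi-convex functions on $\R$ that vanish at $0$.

\begin{theorem}\label{thm:iff}
For any link, the following are equivalent.
\begin{enumerate}
\item[(a)] $\varphi$ is a Bernstein function.
\item[(b)] The Kalman-like estimator is optimal in Problem~\ref{pr:fin} on
every fading version of the link, for every source of type~U or~P.
\item[(c)] It is optimal in Problem~\ref{pr:fin} on the link itself, for every
Gaussian source and every distortion $d(e)=\sum_i\psi(e_i)$ with
$\psi\in\Psi$.
\item[(d)] It is optimal in Problem~\ref{pr:fin} on every three-state fading
version, for every Gaussian source and every quasi-convex distortion
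$d(e)=\psi(e_1)$ with $\psi\in\Psi$.
\end{enumerate}
More precisely, if (a) fails, then there are $k\ge3$, $z_0\ge0$ and $h>0$ with
\begin{equation}\label{eq:bad}
  (-1)^k\Delta_h^k\varphi(z_0)>0 .
\end{equation}
For any such $k$, (c) fails in dimension $k$ and (d) fails in dimension $k-1$.
\end{theorem}
The proof is in Appendix~\ref{app:iff}.

\subsection{Examples}

\begin{proposition}\label{prop:ex}
Let $\kappa,\eta,\alpha>0$.
\begin{enumerate}
\item Let $\U=[0,\infty]$, let $\lambda(u)=\kappa u^r$ with $r\ge1$, and let
$q(u)$ be $e^{-\eta u}$ or $(1+\eta u)^{-\alpha}$. The link is Bernstein if
and only if $r\ge2$.
\item Let $\U=[0,\infty]$, $q(u)=e^{-\eta u}$ and
$\lambda(u)=\kappa u+\ell q(u)$. This is a linear energy cost plus a charge
$\ell\ge0$ for each slot without a delivery. The link is Bernstein if and only
if $\ell\ge\kappa/\eta$.
\item Let $\U=[0,1]$, $q(u)=1-u$ and $\lambda(u)=\kappa[u+(1-u)\log(1-u)]$.
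The link is Bernstein.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:ex}.

\subsubsection*{Some remarks}
\begin{enumerate}
\item Suppose that a finite Markov chain of gains $\eta_t>0$ is known at both
ends before each transmission, as in~\cite{Ren}. Let the drop probability be
$e^{-\eta_tu}$ and let $\lambda(u)=\kappa u^r$ on $[0,\infty]$, with $r\ge2$.
Take $S_t=(\eta_t,\eta_{t+1})$. Then
$\Phi_s(z)=\varphi(\sum_{s'}Q_{ss'}z_{s'})$, where $\varphi$ belongs to the
link whose gain is the second entry of $s$. So the channel is Bernstein. This
encoding also tells the receiver the next gain, but the optimal estimator does
not use it.
\item Suppose that $\U$ is finite and $\varphi$ is not affine. Then the slope
of $\varphi$ drops by some $D>0$ at a point $z^*>0$, and
$\Delta_h^3\varphi(z^*-2h)=-Dh$ for small $h$. Hence (d) fails already in
dimension two.
\item Let a scalar noise take the values $-1,0,1$ with probabilities
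$\frac14,\frac12,\frac14$, and add an independent centered Gaussian of small
variance. The result has three modes and a non-negative characteristic
function. Theorem~\ref{thm:main} covers it under squared error.
\end{enumerate}

\section{Discussions}\label{sec:disc}

\subsection{Comparison with the results of~\cite{CM}}
The scalar theorem of~\cite{CM} needs no Bernstein condition, and for
non-Bernstein channels it is not contained in Theorem~\ref{thm:main}.
Theorem~\ref{thm:iff} shows why a condition must appear in higher dimensions.
Optimality on all fading versions in dimension $n$ forces
$(-1)^k\Delta_h^k\varphi\le0$ for $1\le k\le n+1$, since unused coordinates
can be added to a counterexample. For $n=1$ this only says that $\varphi$ is
non-decreasing and concave, which is automatic. Each further dimension adds
one inequality, and together they amount to the Bernstein condition.

For finite-state sources, the dynamic program in~\cite[Theorem~1]{CM} runs
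over beliefs. For those of type~P on a Bernstein channel, \eqref{eq:DP} runs
over the finite set $\X\times\St$.

\subsection{Comparison with the results of~\cite{NBTV,Ren,SBHJ}}
The vector results of~\cite{NBTV,Ren} restrict the geometry of the source and
allow channels that are not Bernstein. Ours restrict the channel and allow any
dynamics and any Gaussian noise covariance.

We neither use nor decide the statement of~\cite{SBHJ}. On/off transmission at
a positive price is not Bernstein, and our counterexamples use bounded
distortions rather than quadratic ones. They do show that an on/off result
cannot hold for all the distortions and channels allowed in~\cite{CM}, once
the source is a vector with a Gaussian initial state.

\subsection{Relation to classical results}
The cone used for type~U goes back to Anderson~\cite{And} and
Sherman~\cite{She}; see~\cite{DJ}. For type~P, Lemma~\ref{lem:bern} is the
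bounded case of the classical fact that Bernstein functions act on negative
definite functions~\cite{Scho,BCR,SSV}. Theorem~\ref{thm:iff} is in the spirit
of the converses to that fact due to Schoenberg~\cite{Scho} and
Harzallah~\cite{Har}. What we add is the use of these cones on the joint space
of errors and receiver offsets, and the counterexamples that make the
resulting condition exact.

\section{Conclusion}
On Bernstein channels, the joint design of power control and estimation for
sources of type~U or~P reduces to a Markov decision problem in the error and
the last channel state, whatever the dimension and dynamics. No larger class
of links makes the Kalman-like estimator optimal for all these sources. We
have not determined the exact condition in a fixed dimension $n\ge2$, for
quadratic distortion alone, or for a single fixed channel with several states.

\appendices

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:mono}}\label{app:main}

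\subsection{Mathematical preliminaries}

\begin{lemma}\label{lem:min}
Let $K,K^{(1)},K^{(2)},\dots$ be Borel maps from $\X\times\St$ to
$[0,\infty]$.
\begin{enumerate}
\item $u[K]$ exists and is Borel.
\item $\min_uH(\liminf_jK^{(j)};e,s,u)\le\liminf_j\min_uH(K^{(j)};e,s,u)$,
with equality if $K^{(j)}$ increases with $j$.
\item If $K(e,\cdot)\le K(\tilde e,\cdot)$ and
$\min_uH(K;\tilde e,s,u)<\infty$, then $u[K](e,s)\le u[K](\tilde e,s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $s$. Then $H$ is a function of $u$ and of
$y=(K(e,s'),K(0,s'))_{s'}\in[0,\infty]^{2|\St|}$. It is jointly lower
semicontinuous and non-decreasing in $y$. Its minimum over a nonempty compact
set of powers is therefore attained, and is lower semicontinuous and
non-decreasing in $y$. The smallest minimizer is at most $v$ exactly when
$\U\cap[0,v]$ is nonempty and the minimum over it equals the minimum over
$\U$. This is a Borel condition, which proves Part~1.

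A lower semicontinuous non-decreasing function commutes with increasing
limits. Applying this to $\inf_{i\ge j}K^{(i)}\le K^{(j)}$ gives Part~2.

For Part~3, write $K(\tilde e,s')=K(e,s')+x_{s'}$ with $x_{s'}\in[0,\infty]$.
Then $H(K;\tilde e,s,u)=H(K;e,s,u)+D(u)$, where
$D(u)=\sum_{s'}Q_{ss'}p(s',u)x_{s'}$ is non-increasing. Suppose that
$\tilde u=u[K](\tilde e,s)$ is smaller than $u^*=u[K](e,s)$. Then
$H(K;e,s,u^*)<H(K;e,s,\tilde u)$ and $D(u^*)\le D(\tilde u)<\infty$. Adding
these contradicts the optimality of $\tilde u$.
\end{proof}

Let $\V$ be a finite power of $\X$. For type~U, let $\cG(\V)$ consist of the
functions
\[
  F(v)=\int_\Omega G(\omega,v)\,\pi(d\omega)\quad\text{with } F(0)<\infty,
\]
where $\pi$ is a $\sigma$-finite measure, $G\colon\Omega\times\V\to[0,\infty)$
is jointly measurable, and every $G(\omega,\cdot)$ is even and log-concave.
For type~P, let $\cG(\V)$ consist of the real, continuous, positive definite
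functions on $\V$.

\begin{lemma}\label{lem:G}
For either type, the following hold.
\begin{enumerate}
\item Each $F\in\cG(\V)$ is Borel and even, and $|F|\le F(0)$. For type~U,
$-F$ is non-decreasing along rays.
\item $\cG(\V)$ contains the non-negative constants. It is closed under
products, and under countable sums $\sum_iF_i$ with $\sum_iF_i(0)<\infty$.
\item If $F\in\cG(\V)$ and $\Lambda\colon\V'\to\V$ is given by a matrix (an
integer matrix when $\X$ is discrete), then $F\circ\Lambda\in\cG(\V')$.
\item If $F\in\cG(\X\times\V)$ and $\xi$ is $W$ or $X_0$, then
$(x,v)\mapsto\EXP F(x+\xi,v)$ is in $\cG(\X\times\V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Type U.} An even log-concave function is non-increasing along rays,
which gives Part~1. Products and linear substitutions preserve evenness and
log-concavity. Parts~2 and~3 follow, using product measures for products and
disjoint unions of measure spaces for sums.

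For Part~4, by Tonelli's theorem it suffices to show that
\[
  (x,v)\mapsto\int_{\mathbb L}G(\omega,x+w,v)\,\mu(w)\,dw
\]
is even and log-concave whenever $\mu$ is an even log-concave probability
density on a subspace $\mathbb L$. It is finite, being at most
$G(\omega,0,0)$. Evenness follows from the substitution $w\to-w$. The
integrand is log-concave in $(x,v,w)$, and marginals of log-concave functions
are log-concave by Pr\'ekopa's theorem~\cite{Pre}.

\emph{Type P.} By Bochner's theorem~\cite[\S1.4]{Rud}, the continuous positive
definite functions are the Fourier transforms of finite non-negative measures
on the dual group. This gives Part~1. The operations in Parts~2 and~3
correspond to convolutions, sums and images of such measures. The operation in
Part~4 multiplies the measure by the characteristic function of $\xi$, which
lies in $[0,1]$.
\end{proof}

Define the cone
\[
  \cC(\V)=\{M-F: M\in\R,\ F\in\cG(\V)\}.
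\]
Its members are bounded, even, and \emph{minimized at the origin}. It is
closed under sums, non-negative multiples, addition of real constants, and the
operations in Parts~3 and~4 of Lemma~\ref{lem:G}.

\begin{lemma}\label{lem:bern}
Let $z_1,\dots,z_l\in\cC(\V)$ vanish at the origin, and let $\Phi$ be a
Bernstein function. Then $\Phi(z_1,\dots,z_l)\in\cC(\V)$.
\end{lemma}
\begin{proof}
Each $z_i$ is non-negative, so the composition is defined. Write
$z_i=M_i-F_i$ with $F_i\in\cG(\V)$ and $M_i=F_i(0)$. After adding $1$ to both
$M_i$ and $F_i$, we have $M_i>0$. Put $M=(M_i)$ and $F=(F_i)$.
By~\eqref{eq:LK} and the exponential series,
\[
  \Phi(M)-\Phi(z(v))
  =a\cdot F(v)+\int e^{-\theta\cdot M}\big(e^{\theta\cdot F(v)}-1\big)\nu(d\theta)
  =\sum_{\mathbf j\ne0}w_{\mathbf j}\prod_iF_i(v)^{j_i},
\]
where $\mathbf j$ runs over multi-indices and every $w_{\mathbf j}\ge0$. At
$v=0$ all terms are non-negative, so the expansion holds by Tonelli's theorem,
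and its sum is $\Phi(M)-\Phi(0)<\infty$. Since $|F_i(v)|\le F_i(0)$, it holds
at every $v$ by Fubini's theorem. By Part~2 of Lemma~\ref{lem:G}, the series
belongs to $\cG(\V)$.
\end{proof}

\begin{lemma}\label{lem:trunc}
There are $d^{(N)}\in\cC(\X)$ with $d^{(N)}(0)=0$ and $d^{(N)}\uparrow d$
pointwise.
\end{lemma}
\begin{proof}
For type~P, take $d^{(N)}=N(1-e^{-d/N})$. For type~U, with $d=\sum_id_i$, take
$d^{(N)}=\sum_i\min(d_i,N)$. Here
$\min(d_i,N)=N-\int_0^N\IND\{d_i\le r\}\,dr$. Each set $\{d_i\le r\}$ is
symmetric and convex, so its indicator is even and log-concave.
\end{proof}

\subsection{The value function with receiver offsets}
In this subsection we assume $d\in\cC(\X)$, so that $J_t$ and $K_t$ are
bounded.

An \emph{offset table} at time $t$ assigns an element of $\X$ to every string
$s_{t:r}$ of channel states with $t\le r<T$. These tables form a finite power
$\B_t$ of $\X$, with $\B_T=\{0\}$. For $b\in\B_t$, let $b(s')$ be the entry at
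the one-letter string $s'$. Let $b^{s'}\in\B_{t+1}$ be the table
$s_{t+1:r}\mapsto b(s',s_{t+1:r})$. Put $L_T=0$ and
\begin{align*}
  P_t(e,b,s')&=d\big(e-b(s')\big)+\beta\,\EXP L_{t+1}(Ae+W,b^{s'},s'),\\
  L_t(e,b,s)&=\min_{u\in\U}\Big\{\lambda(u)+\sum_{s'}Q_{ss'}
  \big[p(s',u)P_t(e,b,s')+(1-p(s',u))K_t(0,s')\big]\Big\}.
\end{align*}

\begin{lemma}\label{lem:L}
For all $t$ and $s$, we have $L_t(\cdot,\cdot,s)\in\cC(\X\times\B_t)$ and
$L_t(e,0,s)=J_t(e,s)$. Consequently, if $\xi$ is $W$ or $X_0$, then
\begin{equation}\label{eq:key}
  \EXP L_t(\xi,b,s)\ge\EXP J_t(\xi,s)\qquad\text{for every } b\in\B_t .
\end{equation}
\end{lemma}
\begin{proof}
The first two claims hold at time $T$. Assume them at time $t+1$. The maps
$(e,b)\mapsto e-b(s')$ and $(e,b)\mapsto(Ae,b^{s'})$ are given by matrices. So
Lemma~\ref{lem:G} gives $P_t(\cdot,\cdot,s')\in\cC(\X\times\B_t)$. Also
$P_t(e,0,s')=K_t(e,s')$, and hence $L_t(e,0,s)=J_t(e,s)$.

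The functions $z_{s'}=P_t(\cdot,\cdot,s')-K_t(0,s')$ therefore lie in the cone
and vanish at the origin. By~\eqref{eq:Phi},
\[
  L_t(\cdot,\cdot,s)=\sum_{s'}Q_{ss'}K_t(0,s')+\Phi_s\big((z_{s'})_{s'}\big).
\]
Lemma~\ref{lem:bern} completes the induction. Finally,
$(x,b)\mapsto\EXP L_t(x+\xi,b,s)$ lies in the cone. Its value at $(0,b)$ is
thus at least its value at $(0,0)$, which is~\eqref{eq:key}.
\end{proof}

\begin{lemma}\label{lem:lower}
Every pair of strategies costs at least $\EXP J_0(X_0,s^\circ)$.
\end{lemma}
\begin{proof}
Fix a pair. Let $B_t\in\B_t$ list the offsets that the receiver would use if
all packets from time $t$ on were dropped:
\[
  B_t(s_{t:r})=g_r\big((S_{0:t-1},s_{t:r}),(Y_{0:t-1},\BLANK,\dots,\BLANK)\big)
  -A^{r-t+1}Z_{t-1}.
\]
This table is a function of $(S_{0:t-1},Y_{0:t-1})$. Consider the conditional
expectation of
\[
  d(X_t-\hat X_t)+\beta L_{t+1}(E_{t+1},B_{t+1},S_t)
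\]
given $(I_t,S_t,Y_t)$. These variables determine $B_{t+1}$ and are independent
of $W_t$.
\begin{itemize}
\item If $Y_t=\BLANK$, then $X_t-\hat X_t=E_t-B_t(S_t)$, $E_{t+1}=AE_t+W_t$
and $B_{t+1}=B_t^{S_t}$. The conditional expectation equals
$P_t(E_t,B_t,S_t)$.
\item If $Y_t\ne\BLANK$, then $E_{t+1}=W_t$. By $d\ge0$ and~\eqref{eq:key},
the conditional expectation is at least $K_t(0,S_t)$.
\end{itemize}
Averaging over $(S_t,Y_t)$ and using the definition of $L_t$, we obtain
\[
  \EXP\big[c_t+\beta L_{t+1}(E_{t+1},B_{t+1},S_t)\mid I_t\big]
  \ge L_t(E_t,B_t,S_{t-1}).
\]
Multiply by $\beta^t$, take expectations and sum over $t$. The cost is at
least $\EXP L_0(X_0,B_0,s^\circ)$. Since $B_0$ is deterministic,
\eqref{eq:key} finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Now let $d$ be general. Let $J_t^{(N)}$ and $K_t^{(N)}$ solve~\eqref{eq:DP}
for the distortion $d^{(N)}$ of Lemma~\ref{lem:trunc}. Backward induction,
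monotone convergence and Part~2 of Lemma~\ref{lem:min} give
$K_t^{(N)}\uparrow K_t$ and $J_t^{(N)}\uparrow J_t$. Since $d\ge d^{(N)}$,
Lemma~\ref{lem:lower} shows that every pair costs at least
$\sup_N\EXP J_0^{(N)}(X_0,s^\circ)=\EXP J_0(X_0,s^\circ)$.

The pair in Part~3 satisfies
$\EXP[c_t+\beta J_{t+1}(E_{t+1},S_t)\mid I_t]=J_t(E_t,S_{t-1})$. It therefore
attains this bound, which proves all three parts. \qed

\subsection{Proof of Theorem~\ref{thm:mono}}
By Lemmas~\ref{lem:G} and~\ref{lem:L}, $J_t^{(N)}(\cdot,s)$ and
$K_t^{(N)}(\cdot,s)$ lie in $\cC(\X)$. For both types, their limits are
therefore even and minimized at $0$. For type~U, the limits are also
non-decreasing along rays. This proves Part~1. Evenness of $u[K_t]$ follows
from that of $K_t$, and its monotonicity follows from Part~3 of
Lemma~\ref{lem:min}. \qed

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

\subsection{Proof of Part 1}
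The recursion~\eqref{eq:DP} is monotone and starts from $0$, so $J_0$
increases with $T$. The fixed point equation follows from monotone convergence
and Part~2 of Lemma~\ref{lem:min}. By Theorem~\ref{thm:main}, applied for
every $T$, each pair costs at least $\EXP J^\beta(X_0,s^\circ)$. For the
stated pair, iterating the fixed point equation gives
\[
  \EXP\sum_{t<T}\beta^tc_t+\beta^T\EXP J^\beta(E_T,S_{T-1})=\EXP J^\beta(X_0,s^\circ).
\]
Since $J^\beta\ge0$, this pair attains the bound.

\subsection{Proof of Part 2}
We use the vanishing discount method in the form due to Sch\"al~\cite{Scha}.
With the Kalman-like estimator fixed, \eqref{eq:DP} is the transmitter's value
iteration. So, by the argument for Part~1, $J^\beta(e,s)$ is the transmitter's
least discounted cost from $(e,s)$. Put
\[
  R^\beta(s)=K^\beta(0,s),\qquad m^\beta=\min_sR^\beta(s),\qquad
  \bar C=\max_s\EXP C(W,s).
\]
Under the constant power $\bar u$, the cycle that follows the $j$th reception
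starts at time $j$ or later. Hence $R^\beta\le\bar C/(1-\beta)$. Using
$\bar u$ only until the first reception gives
$J^\beta(e,s)\le C(e,s)+\max_{s'}R^\beta(s')$.

By the proof of Theorem~\ref{thm:mono}, $K^\beta(e,s')\ge R^\beta(s')$. So
$J^\beta(e,s)\ge\sum_{s'}Q_{ss'}R^\beta(s')\ge m^\beta$, and
\[
  R^\beta(s)\ge\beta\sum_{s'}Q_{ss'}R^\beta(s')\ge\sum_{s'}Q_{ss'}R^\beta(s')-\bar C .
\]
It follows that $Q_{ss'}(R^\beta(s')-m^\beta)\le R^\beta(s)-m^\beta+\bar C$
for all $s,s'$. Start from a minimizing state and follow transitions of
positive probability. By irreducibility, $R^\beta-m^\beta\le C'$ for a
constant $C'$ independent of $\beta$. Thus $0\le J^\beta-m^\beta\le C+C'$.

Choose $\beta_j\uparrow1$ such that $(1-\beta_j)m^{\beta_j}$ converges to some
$\rho\le\bar C$. Define
\begin{equation}\label{eq:K1}
  \bar J=\liminf_j\,(J^{\beta_j}-m^{\beta_j}),\qquad
  K^1=\liminf_j\,(K^{\beta_j}-\beta_jm^{\beta_j}).
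\end{equation}
Fatou's lemma gives $K^1(e,s)\ge d(e)+\EXP\bar J(Ae+W,s)$. Subtract
$\beta_jm^{\beta_j}$ from the fixed point equation and apply Part~2 of
Lemma~\ref{lem:min}. This gives $\rho+\bar J(e,s)\ge\min_uH(K^1;e,s,u)$. The
stated pair therefore satisfies
\[
  \EXP[c_t+\bar J(E_{t+1},S_t)\mid I_t]\le\rho+\bar J(E_t,S_{t-1}).
\]
Since $\bar J\ge0$ and $\EXP\bar J(X_0,s^\circ)<\infty$, its average cost is
at most $\rho$. For any pair, the Abelian inequality for non-negative
sequences and Part~1 give
\[
  \limsup_T\frac1T\sum_{t<T}\EXP c_t
  \ge\limsup_{\beta\uparrow1}\,(1-\beta)\sum_t\beta^t\EXP c_t
  \ge\lim_j\,(1-\beta_j)m^{\beta_j}=\rho .
\]

\subsection{Proof of Part 3}
Evenness and monotonicity along rays survive pointwise limits and lower
limits. So $K^\beta$ and $K^1$ have both properties, and Part~3 of
Lemma~\ref{lem:min} applies. \qed

\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}

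For a fading version of the link,
\[
  \Phi_s(z)=\sum_{s'}Q_{ss'}(1-\gamma(s'))z_{s'}
  +\varphi\Big(\sum_{s'}Q_{ss'}\gamma(s')z_{s'}\Big).
\]
This has the form~\eqref{eq:LK} whenever $\varphi$ does. So (a) implies (b) by
Theorem~\ref{thm:main}. Statements (c) and (d) are special cases of (b). From
now on, assume that (a) fails.

\subsection{A difference with the wrong sign}
A continuous function $\varphi\colon[0,\infty)\to[0,\infty)$ is a Bernstein
function if and only if
$(-1)^k\Delta_{h_1}\cdots\Delta_{h_k}\varphi(z)\le0$ for all $k\ge1$, $z\ge0$
and $h_i>0$~\cite[Ch.~4, \S\S4 and~6]{BCR}. Our $\varphi$ is $1$-Lipschitz, so
one of these inequalities fails. By continuity, it fails with all $h_i$
integer multiples of a single $h>0$. Since
$\Delta_{jh}\varphi(z)=\sum_{i=0}^{j-1}\Delta_h\varphi(z+ih)$, the mixed
difference is a sum of values of $\Delta_h^k\varphi$. This
yields~\eqref{eq:bad}. As $\varphi$ is non-decreasing and concave, $k\ge3$.

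\subsection{A Gaussian vector for which an offset helps}

\begin{lemma}\label{lem:gauss}
Assume~\eqref{eq:bad} and put $n=k-1$. There are $\psi\in\Psi$ and independent
nondegenerate centered Gaussian variables $\xi_1,\dots,\xi_n$ such that, with
$\xi_k=\xi_1+\dots+\xi_n$, the function
\[
  V(c)=\EXP\,\varphi\Big(\sum_{i=1}^n\psi(\xi_i)+\psi(\xi_k-c)\Big)
\]
satisfies $V(k+1)<V(0)$.
\end{lemma}
\begin{proof}
Let $\xi_i$ have standard deviation $\sigma_i=N^{2^{i-1}}$ for $i\le n$, where
$N>1$ will be large. Then $\prod_{i<j}\sigma_i=\sigma_j/N$. Put
$\varepsilon=\prod_{i\le n}\sigma_i^{-1}$. We first use the discontinuous
function
\[
  \psi(y)=\frac{z_0}{k}\IND\{y\ne0\}+h\IND\{|y|>1\}.
\]
Let $\chi_i=\IND\{|\xi_i|\le1\}$ for $i\le n$, and let
$\chi_k=\IND\{|\xi_k-c|\le1\}$. Almost surely, the argument of $\varphi$ is
$z_0+kh-h\sum_i\chi_i$. Newton's backward difference formula gives
\[
  \varphi\Big(z_0+kh-h\sum_i\chi_i\Big)
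  =\sum_{G\subseteq\{1,\dots,k\}}w_{|G|}\prod_{i\in G}\chi_i,
  \qquad w_j=(-1)^j\Delta_h^j\varphi\big(z_0+(k-j)h\big).
\]
By~\eqref{eq:bad}, $w_k>0$. Only terms containing $\chi_k$ depend on $c$, so
\begin{equation}\label{eq:diff}
  V(0)-V(k+1)=\sum_{G\subseteq\{1,\dots,n\}}w_{|G|+1}\big[\pi_G(0)-\pi_G(k+1)\big],
\end{equation}
where $\pi_G(c)=\PR(|\xi_i|\le1\text{ for all }i\in G,\ |\xi_k-c|\le1)$.

First let $G=\{1,\dots,n\}$. If $|\xi_i|\le1$ for all $i\le n$, then
$|\xi_k|\le k-1$. So $\pi_G(k+1)=0$. On the other hand,
$\pi_G(0)\ge\prod_{i\le n}\PR(|\xi_i|\le1/n)\ge a_k\varepsilon$, where $a_k>0$
depends only on $k$.

Now let $G$ be a proper subset, and let $j\le n$ be the largest index outside
$G$. The event $\{|\xi_i|\le1,\ i\in G\}$ has probability at most
$\prod_{i\in G}\sigma_i^{-1}$. Given $(\xi_i)_{i\in G}$ in this event, $\xi_k$
is Gaussian with mean in $[-n,n]$ and standard deviation $\sigma\ge\sigma_j$.
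For $c\in\{0,k+1\}$, the conditional probability of $|\xi_k-c|\le1$ is thus
the integral of the $\mathcal N(0,\sigma^2)$ density over an interval of
length $2$ inside $[-2k-1,2k+1]$. On that range the density varies by at most
$(2k+1)^2\sigma^{-3}$. Hence
\[
  |\pi_G(0)-\pi_G(k+1)|
  \le\frac{2(2k+1)^2}{\sigma_j^{3}}\prod_{i\in G}\sigma_i^{-1}
  \le\frac{2(2k+1)^2\varepsilon}{\sigma_j^{2}}\prod_{i<j}\sigma_i
  \le\frac{2(2k+1)^2\varepsilon}{N}.
\]
The $w_j$ do not depend on $N$. So~\eqref{eq:diff} is at least
$\varepsilon\,(w_ka_k-O(1/N))$, which is positive for large $N$. Fix such an
$N$.

Finally, as $\delta\downarrow0$, the functions
\[
  \frac{z_0}{k}\min\Big(1,\frac{|y|}{\delta}\Big)
  +h\min\Big(1,\frac{\max(|y|-1,0)}{\delta}\Big)
\]
belong to $\Psi$ and converge pointwise and boundedly to $\psi(y)$. By
dominated convergence, the strict inequality holds for one of them.
\end{proof}

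\subsection{Failure of (c)}
Take $\X=\R^k$, $A=0$ and $d(e)=\sum_i\psi(e_i)$. Let $X_0$ and $W$ have the
law of $(\xi_1,\dots,\xi_k)$ plus an independent $\mathcal N(0,\delta^2I)$
vector. Consider the estimator that outputs $Y_t$ after a reception and
$v_c=(0,\dots,0,c)$ after a drop. For $c=0$ it is the Kalman-like estimator.
Against this estimator, the best transmitter pays $\EXP\varphi(d(W-v_c))$ in
each slot. This tends to $V(c)$ as $\delta\downarrow0$. For small $\delta>0$,
the choice $c=k+1$ is therefore strictly better than $c=0$, for every $T$ and
$\beta$.

\subsection{Failure of (d)}
Take $n=k-1$, $T=k$, $\beta=1$ and $d(e)=\psi(e_1)$. Let
\[
  X_0=(\xi_1,\dots,\xi_n),\qquad W\sim\mathcal N(0,\delta^2I),\qquad
  Ax=(x_2,\dots,x_n,\,x_1+\dots+x_n).
\]
The first coordinate of $A^tX_0$ is $\xi_{t+1}$ for $0\le t\le n$. The channel
moves from $s^\circ$ to a state with $\gamma=1$, and from there to an
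absorbing state with $\gamma=0$. Thus a packet can be delivered only at time
$0$, and in the other $n$ slots the best transmitter pays $\min\lambda$.

Modify the Kalman-like estimator by adding $c$ to its first coordinate at time
$n$ if the packet at time $0$ was dropped. Let $D_c$ be the expected total
distortion given $X_0$ and a drop. Let $R$ be the expected total distortion
given $X_0$ and a reception. The least cost against this estimator is
\[
  n\min\lambda+\EXP\min_{u\in\U}\{\lambda(u)+q(u)D_c+(1-q(u))R\}.
\]
The inner minimum is Lipschitz in $(D_c,R)$. As $\delta\downarrow0$, we have
$R\to0$ and $D_c\to\sum_{i\le n}\psi(\xi_i)+\psi(\xi_k-c)$, boundedly. So the
cost tends to $n\min\lambda+V(c)$. Again $c=k+1$ is strictly better than $c=0$
for small $\delta>0$. \qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

We use one observation repeatedly. Suppose that $\varphi'$ is non-increasing
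and non-constant, and that $\varphi'(z)=1-o(z)$ as $z\downarrow0$. Then
$\varphi'$ is not convex, so $\varphi$ is not a Bernstein function.

\subsection{Proof of Part 1}
Rescale $u$ so that $\eta=1$. The objective is strictly convex for $z>0$, and
$\varphi'(z)=q(u(z))$, where $u(z)$ is the minimizer. Since $q(u)\to0$ as
$u\to\infty$, we have $\varphi'(z)\to0$ as $z\to\infty$. If $r=1$, then
$u(z)=0$ for small $z$, and the observation applies.

Let $r>1$. The first-order condition $\kappa ru^{r-1}=-q'(u)z$ can be written
as $\zeta(u)=(Cz)^{1/(r-1)}$ for a constant $C>0$. For the two choices of $q$,
\[
  \zeta(u)=ue^{au},\ \ a=\tfrac1{r-1},\qquad\text{or}\qquad
  \zeta(u)=u(1+u)^a,\ \ a=\tfrac{\alpha+1}{r-1}.
\]
If $r<2$, then $u(z)=o(z)$, and the observation applies again.

Let $r\ge2$. In the two cases, $1/\zeta'(u)$ equals
\[
  \frac{e^{-au}}{1+au}\qquad\text{or}\qquad
  \frac{(1+u)^{-a}}{1+a}\Big(1+\frac{a}{1+(1+a)u}\Big).
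\]
Both are completely monotone, because that class is closed under sums and
products. For any completely monotone $F$, the derivative of
$F\circ\zeta^{-1}$ is $-\tilde F\circ\zeta^{-1}$, where $\tilde F=-F'/\zeta'$
is again completely monotone. By induction, $q\circ\zeta^{-1}$ is completely
monotone. The map $z\mapsto(Cz)^{1/(r-1)}$ is a Bernstein function, since
$1/(r-1)\le1$. A completely monotone function of a positive Bernstein function
is completely monotone~\cite[Ch.~3]{SSV}. Hence $\varphi'$ is completely
monotone.

\subsection{Proof of Parts 2 and 3}
In Part~2, direct minimization gives
$\varphi'(z)=\min\{1,\kappa/(\eta(z+\ell))\}$. This is completely monotone if
$\ell\ge\kappa/\eta$. Otherwise the observation applies. In Part~3, the
minimizer satisfies $1-u=e^{-z/\kappa}$, so
$\varphi(z)=\kappa(1-e^{-z/\kappa})$, which has the form~\eqref{eq:LK}. \qed

\end{document}
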